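\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}
\def\o{\omega}
\def\d{\delta}
\def\w{\widehat}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\ZZ{{\bf Z}}
\def\F{{\cal F}}
\def\K{{\cal K}}
\def\X{{\cal X}}
\def\E{{\cal E}}
\def\Ind{{\mathbb I}}
\def\mes{{\rm mes\,}}
\def\Re{{\rm Re\,}}
\def\jo{\langle\omega\rangle}
\title{On the price of universality for linear weak predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper compares predictors designed for one continuous time process with predictors that must serve a whole class. The predictors are causal time-invariant convolutions, and the basic target is an exponential average of the future. Suppose that a closed convex class lies in the unit ball of $L_2(\R)$ and that each member can be predicted with a small $L_2$-error $\e$. For the worst such class, the best common predictor has $L_p$-error of exact order $\e^{1-2/p}\min\{p,\log(1/\e)\}$, uniformly in $2\le p\le\infty$. For $p=2$, universality can fail completely. We construct a compact convex class, with energy decaying at a single frequency, such that every countable subclass is linearly predictable, while every sequence of predictors does no better than the zero predictor on some member. We also characterize the Banach spaces of parameters for which individual $L_2$-predictability always implies predictability of the whole class.
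\end{abstract}

\section{Introduction}
This paper concerns the limits of universal linear prediction in the pathwise setting. A process is a single real function from $L_2(\R)$. A predictor is universal if it is selected for a class of processes and uses no other information about the observed path.

The following results are closest to our topic.
\begin{itemize}
\item For one known spectrum, the optimal error is given by the formula of Szeg\H{o}, Kolmogorov and Krein. It vanishes exactly when the logarithmic integral of the spectrum diverges. Rates of convergence for a given spectrum with a deep zero can be found, in discrete time, in \cite{BG,BKS}.
\item Dokuchaev constructed universal predictors for processes with a spectrum gap \cite{D08}, and then for the classes $\X(q,c)$ defined by $|X(\o)|\le {\rm const}\cdot\exp(-c|\o|^{-q})$, where $X$ is the Fourier transform, $q>1$ and $c>0$ \cite{D17}. In \cite{D17}, the error tends to zero both in $L_2$ and uniformly in time. An extension to unbounded signals is given in \cite{D24}.
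\item Two processes may be predictable separately and have no common sequence of predictors; see Example 1 in \cite{D17}. The mean of these two processes is not linearly predictable. A related question for random sources is studied in \cite{RR}.
\item Minimax prediction of stationary processes \cite{Hos,VP} deals with convex classes of spectral densities. Under regularity conditions, the predictor for a least favourable density serves the entire class, so the worst error is not increased by universality.
\end{itemize}

We ask how far the universality found in \cite{D17} extends. The two-process obstruction disappears if the class of paths is convex, and the minimax theory suggests that nothing is lost in this case. However, convexity of a set of paths does not imply convexity of the set of their energy spectra $|X|^2$.

The present paper shows that there is a loss and finds its exact order. If the members of a closed convex class in the unit ball of $L_2(\R)$ have individual errors at most $\e$, then the common error in $L_p$, $2\le p\le\infty$, can be of order
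$$\e^{1-2/p}\min\{p,\log(1/\e)\},$$
and cannot be larger (Theorem \ref{T1}). Thus the two norms treated in parallel in \cite{D17} lie at opposite extremes. In the uniform norm, universality costs a logarithmic factor. In $L_2$, the common error need not be small at all.

The same contrast holds when the individual errors vanish. A closed convex class then always has universal predictors for $p>2$ (Theorem \ref{T2}). It may have none for $p=2$, even if it is compact and its energy decays at the origin at any prescribed monotone rate with a convergent logarithmic integral (Theorem \ref{T3}). For classes parametrized linearly by a Banach space, we identify the property of the space that rules out this failure (Theorem \ref{T4}).

The upper bounds use ideas from the factorization theory of Nikishin, Maurey and Pisier \cite{Ni,Ma,Pi}, together with an inequality of Paley. The lower bound comes from an explicit family of pulses placed along a line in the time-frequency plane.

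Section \ref{secDef} gives the definitions and the classical facts that we need. The theorems are stated in Section \ref{secM}, and noise is considered in Section \ref{secRob}. All proofs are collected in Section \ref{secProof}. Section \ref{secCon} contains comments and open questions.

\section{Definitions and background}\label{secDef}
Processes are real valued elements of $L_2(\R)$, and classes are nonempty sets of processes. We write $X(\o)=(\F x)(\o)=\int e^{-i\o t}x(t)dt$; note that $|X|$ is even. The norm of $L_p(\R)$ is $\|\cdot\|_p$, and $1/p+1/p'=1$. We use $a\vee b=\max(a,b)$ and $\infty\cdot0=0$. Let
$$\jo=\sqrt{1+\o^2},\qquad \mu(d\o)=\frac{d\o}{\pi(1+\o^2)},\qquad G(f)=\exp\int\log|f|\,d\mu .$$
Then $G(\jo)=2$, and $G(f)\le(\int|f|^sd\mu)^{1/s}$ for $s>0$. The Hardy spaces $H^2$ and $H^\infty$ refer to $\C^+=\{\Re z>0\}$; see \cite{Du}, Chapter 11. When a function of $z$ appears in a formula in $\o$, it is evaluated at $z=i\o$. The letter $C$ denotes positive absolute constants, which may change from line to line.

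The first two definitions follow \cite{D17}.
\begin{definition}
The set $\K$ consists of real kernels $\kappa$ that vanish for $t>0$ and have the Fourier transform $K(i\o)$, where $K$ is a rational function with $K(\infty)=0$ and with all poles in $(0,+\infty)$. The set $\w\K$ of predictors consists of real kernels $\w\kappa$ that vanish for $t<0$ and have the Laplace transform $\w K\in H^2\cap H^\infty$.
\end{definition}

\begin{definition}
A class $\X$ is linearly $L_p$-predictable (in the weak sense) if, for each $\kappa\in\K$, there are $\w\kappa_j\in\w\K$ such that
$$\|\kappa*x-\w\kappa_j*x\|_p\to0\quad\hbox{as } j\to\infty\quad\hbox{for all }x\in\X.$$
A process $x$ is individually predictable if $\{x\}$ is linearly $L_2$-predictable.
\end{definition}

For quantitative statements, we fix the target kernel
$$\kappa_0(t)=\sqrt2\,e^t\,\Ind_{\{t\le0\}},\qquad K_0(z)=\frac{\sqrt2}{1-z}.$$
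\begin{definition}
The common error of a class and the individual error of a process are
$$E_p(\X)=\inf_{\w\kappa\in\w\K}\ \sup_{x\in\X}\|\kappa_0*x-\w\kappa*x\|_p,\qquad \sigma(x)=E_2(\{x\}).$$
\end{definition}

The next proposition collects standard consequences of spectral factorization. We claim no novelty for it, and prove it for completeness.
\begin{proposition}\label{P1}
\begin{itemize}
\item[(i)] $\sigma(x)=G(X)$.
\item[(ii)] $E_p(\X)\le2E_r(\X)$ for $2\le r\le p\le\infty$.
\item[(iii)] Let $h:\R\to[1,\infty]$ be even, with $\int\log h\,d\mu=\infty$. For each $\kappa\in\K$, there are $\w\kappa_j\in\w\K$ and $\eta_j\to0$ such that, for all processes $x$ and all $p\in[2,\infty]$,
$$\|\kappa*x-\w\kappa_j*x\|_p\le\eta_j\|hX\|_{L_{p'}(\mu)} .$$
\end{itemize}
\end{proposition}
By (i), and by (iii) with $h=1\vee|X|^{-1}$, a process is individually predictable if and only if $G(X)=0$.

\section{The main results}\label{secM}
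For $0<\e\le e^{-2}$, we call $\X$ an {\em $\e$-class} if it is a closed convex subset of $L_2(\R)$ and
$$\|x\|_2\le1,\qquad\sigma(x)\le\e\qquad\hbox{for all }x\in\X.$$
By Proposition \ref{P1}(ii), each member then satisfies $E_p(\{x\})\le2\e$ for all $p\in[2,\infty]$. Put
$$\psi_p(\e)=\e^{1-2/p}\min\{p,\log(1/\e)\}.$$

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that the following holds for $0<\e\le e^{-2}$.
\begin{itemize}
\item[(i)] There is an $\e$-class $\X=-\X$ such that $E_p(\X)\ge C^{-1}\psi_p(\e)$ for all $p\in[2,\infty]$.
\item[(ii)] Every $\e$-class satisfies $E_p(\X)\le C\psi_p(\e)$ for all $p\in[2,\infty]$.
\end{itemize}
\end{theorem}

We turn to vanishing individual errors and arbitrary targets $\kappa\in\K$.
\begin{theorem}\label{T2}
Let $\X\subset L_2(\R)$ be a closed convex class of individually predictable processes. For each $p\in(2,\infty]$, it is linearly $L_p$-predictable, and the convergence can be made uniform on its bounded subsets. The same holds for $p=2$ if $\sup_{x\in\X}\|X\|_{L_s(\mu)}<\infty$ for some $s>2$.
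\end{theorem}
The spectra in \cite{D17} are bounded, which explains why $p=2$ is not exceptional there. The next theorem shows that the additional condition cannot be dropped, even for a degeneracy at a single point.

Given a nonincreasing function $\varphi:(0,1]\to[0,\infty)$, let $\X_\varphi$ be the class of processes such that
$$\int_{|\o|<\d}|X(\o)|^2d\o\le e^{-\varphi(\d)},\qquad0<\d\le1 .$$
\begin{theorem}\label{T3}
\begin{itemize}
\item[(i)] If $\int_0^1\varphi=\infty$, then $\X_\varphi$ is linearly $L_p$-predictable for all $p\in[2,\infty]$.
\item[(ii)] If $\int_0^1\varphi<\infty$, then $\X_\varphi$ contains a convex class $\X=-\X$, compact in $L_2(\R)$, with the following properties.
\begin{itemize}
\item[(a)] Every countable subclass of $\X$ is linearly $L_2$-predictable.
\item[(b)] For every sequence $\w\kappa_j\in\w\K$, there is $x\in\X$ such that
$$\limsup_{j\to\infty}\|\kappa_0*x-\w\kappa_j*x\|_2\ge\|\kappa_0*x\|_2>0 .$$
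\end{itemize}
\end{itemize}
\end{theorem}
Part (i) is an easy consequence of Proposition \ref{P1}, and it shows that the hypothesis of (ii) is exact. With $\varphi(\d)=1/(\d\log(e/\d))$, it covers, by linearity, all the classes $\X(q,c)$ with $q\ge1$ and $c>0$ at once. This includes the case $q=1$ left open in \cite{D17}.

The class in (ii) is the image of the unit ball of $\ell_1$. Our last theorem determines which spaces of parameters allow a failure of this kind.
\begin{theorem}\label{T4}
For a real Banach space $B$, the following are equivalent.
\begin{itemize}
\item[(i)] Whenever $T:B\to L_2(\R)$ is a bounded linear operator and all processes $Tb$ are individually predictable, the class $T(B)$ is linearly $L_2$-predictable.
\item[(ii)] Every bounded linear operator from $B$ to $L_1(0,1)$ factors through a Hilbert space.
\end{itemize}
If they hold, the convergence in (i) can be made uniform over $\|b\|\le1$.
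\end{theorem}
Condition (ii) holds for spaces of type 2, including Hilbert spaces and $L_s$ with $2\le s<\infty$. By Grothendieck's theorem, it also holds for $L_\infty$. It fails for $\ell_s$ with $1\le s<2$, since these spaces embed in $L_1$. See \cite{AK} for these facts.

\section{On robustness of the common predictor}\label{secRob}
As in \cite{D17}, sensitivity to noise is measured by the gain $\|\w K\|_{H^\infty}$. The upper bound in Theorem \ref{T1} can be attained without increasing the order of the gain.
\begin{proposition}\label{P2}
Let $\X$ be an $\e$-class, and let $\varkappa\ge1$. Suppose that each $x\in\X$ has a predictor of $\kappa_0*x$ with $L_2$-error at most $\e$ and gain at most $\varkappa$. Then, for each $p\in[2,\infty]$, there is a common predictor with $L_p$-error at most $C\psi_p(\e)$ on $\X$ and gain at most $C\varkappa^{1-2/p}$.
\end{proposition}
In particular, let $x\in\X$ be observed with a noise $\eta\in L_2(\R)$ such that $\|\F\eta\|_1=\nu$. The common predictor for $p=\infty$ then satisfies
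$$\|\kappa_0*x-\w\kappa*(x+\eta)\|_\infty\le C\e\log(1/\e)+C\varkappa\nu .$$

\section{Proofs}\label{secProof}
With a predictor $\w\kappa\in\w\K$ we associate the function $S=1-\w K/K_0$. The error $\kappa_0*x-\w\kappa*x$ has the Fourier transform $K_0SX$. Since $S(1)=1$ and $S/(1+z)\in H^\infty$, the formulas of Plancherel and Poisson and Jensen's inequality give
\begin{equation}\label{S}
\|\kappa_0*x-\w\kappa*x\|_2^2=\int|SX|^2d\mu,\qquad\int\frac{S}{1+i\o}\,d\mu=\frac12,\qquad G(S)\ge1 .
\end{equation}
Conversely, let $w\ge0$ be even and bounded, with $G(w)>0$. There is an outer function $O_w\in H^\infty$, real on $(0,\infty)$, with boundary modulus $w$ and with $O_w(1)=G(w)$. If $G(w)=1$, then $\w K=K_0(1-O_w)$ is holomorphic and $O(1/(1+|z|))$ in $\C^+$. Hence it defines a predictor with $|S|=w$.

\medskip
{\it Proof of Proposition \ref{P1}.} By (\ref{S}), the $L_2$-error is at least $G(SX)\ge G(X)$. For $u=|X|\vee\d$, the predictor with $|S|=G(u)/u$ has error at most $G(u)$, which tends to $G(X)$ as $\d\downarrow0$. This proves (i).

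To prove (ii), make the replacement
\begin{equation}\label{smooth}
\w K\ \longmapsto\ (2\w K-\sqrt2)/(1+z).
\end{equation}
It turns $S$ into $2S/(1+z)$, so the error is convolved with $2e^{-t}\Ind_{\{t>0\}}$. This function has norm at most 2 in every $L_s(\R)$, $s\ge1$, and Young's inequality applies.

For (iii), let $O_j=O_{\min(h,j)}$. The harmonic functions $\log|O_j|$ are nonnegative and tend to infinity at $z=1$. By Harnack's inequality, $1/O_j\to0$ locally uniformly in $\C^+$. Let $R_j$ be the sum of the principal parts of $(1+z)^2K/O_j$ at the poles of $K$. Its coefficients are real and tend to zero, so $\eta_j=\pi\sup_\o|R_j(i\o)|\to0$. The function
$$\w K_j=K-O_jR_j/(1+z)^2$$
is holomorphic and $O(1/(1+|z|))$ in $\C^+$, and is real on $(0,\infty)$. It defines a predictor with $|K-\w K_j|\le\eta_jh/(\pi\jo^2)$ on the imaginary axis. The Hausdorff--Young inequality completes the proof. $\Box$

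\medskip
{\it Proof of Theorem \ref{T1}(i).} Let $n=\lceil6400/\e^2\rceil$ and $I_l=[l/n,(l+1)/n)$, $l\in\ZZ$. Define
$$f(\o)=\frac{\sqrt n}{|2l+1|}\quad\hbox{for }\o\in I_l,\qquad U_k(\o)=e^{-2\pi ink\o}f(\o-k/n),\qquad u_k=\F^{-1}U_k,\quad k\in\ZZ .$$
The function $f$ is even a.e., and $\|u_k\|_2^2=(2\pi)^{-1}\sum_l(2l+1)^{-2}=\pi/8<1$. Let $\X$ be the closure in $L_2(\R)$ of the set of finite sums
$$x=\Re\sum_kc_ku_k,\qquad c_k\in\C,\quad\sum_k|c_k|\le1 .$$
This class is closed, convex and symmetric, and lies in the unit ball.

Let us estimate the individual errors. Put $U=\sum c_kU_k$. The exponentials $e^{-2\pi ink\o}$ are orthogonal on each $I_j$. Hence the Lebesgue mean of $|U|^2$ over $I_j$ is
$$s_j^2=n\sum_k\frac{|c_k|^2}{(2(j-k)+1)^2}.$$
Let $s(\o)=s_j$ on $I_j$. Since $\sum_{l\in\ZZ}\min\{1,b^2/(2l+1)^2\}\le4b$ for $b\ge0$, we have, for $t>0$,
$$\mes\{s>t\}\le\frac1n\sum_j\min\Bigl\{1,\frac{s_j^2}{t^2}\Bigr\}\le\frac1n\sum_k\sum_l\min\Bigl\{1,\frac{n|c_k|^2}{t^2(2l+1)^2}\Bigr\}\le\frac4{t\sqrt n}.$$
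Thus $\mu(s>t)\le\min(1,A/t)$ with $A=4/(\pi\sqrt n)$, and $\int s^{1/2}d\mu\le2\sqrt A$. The density of $\mu$ varies on $I_j$ by a factor of at most $e$. H\"older's inequality on each $I_j$ therefore gives $\int|U|^{1/2}d\mu\le2e\sqrt A$. Since $|X(\o)|\le(|U(\o)|+|U(-\o)|)/2$,
$$\sigma(x)=G(X)\le\Bigl(\int|X|^{1/2}d\mu\Bigr)^2\le8e^2A\le\frac{80}{\sqrt n}\le\e .$$
The functional $\int|X|^{1/2}d\mu$ is continuous on $L_2(\R)$, so the bound extends to the closure. Hence $\X$ is an $\e$-class.

Now fix $p$ and a predictor whose $L_p$-error is at most $D$ on $\X$. The real and imaginary parts of $u_k$ belong to $\X$, so the error for the input $u_k$ has norm at most $2D$. A shift in time removes the exponential factor from $U_k$. Thus
\begin{equation}\label{rk}
\|r_k\|_p\le2D,\qquad\hbox{where}\quad r_k=\F^{-1}\bigl[K_0S\,f(\cdot-k/n)\bigr].
\end{equation}
Let $m$ be an integer with $1\le m\le n$. Put $b=m/n$ and $\Delta(\o)=(1-|\o|/b)_+$. The sum $\sum_k(f\Delta)(\o-k/n)$ is even a.e., has period $1/n$, and is affine on $(0,1/n)$. It is therefore a.e.\ equal to the constant
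$$\Sigma=n\int f\Delta\,d\o=\sqrt n\Bigl(\sum_{l=0}^{m-1}\frac2{2l+1}-1\Bigr)\ge\sqrt n\sum_{l=1}^m\frac1l\ge\sqrt n\log(m+1).$$
Let $Q_k(\o)=\Delta(\o-k/n)(1+i\o)^{-2}$ and $q_k=\F^{-1}Q_k$. By Parseval's identity and (\ref{S}),
\begin{equation}\label{id}
\sum_k\int r_k(t)q_k(-t)\,dt=\frac\Sigma{2\pi}\int\frac{K_0S}{(1+i\o)^2}\,d\o=\frac\Sigma{\sqrt2}\int\frac S{1+i\o}\,d\mu=\frac\Sigma{2\sqrt2}.
\end{equation}
Summation under the integral is justified because $f\Delta\ge0$ and $K_0S$ is bounded on the imaginary axis. The right-hand side does not depend on the predictor.

Put $\lambda_k=(1+k^2/n^2)^{-1}$. The Lipschitz function $Q_k$ is supported on an interval of length $2b\le2$, and satisfies $|Q_k|\le C\lambda_k$ and $|Q_k'|\le C\lambda_k/b$. Hence $\|q_k\|_\infty\le C\lambda_kb$. By Carlson's inequality,
$$\|q_k\|_1\le C\|Q_k\|_2^{1/2}\|Q_k'\|_2^{1/2}\le C\lambda_k .$$
It follows that $\|q_k\|_{p'}\le C\lambda_kb^{1/p}$. Since $\sum_k\lambda_k\le1+\pi n$, (\ref{rk}) and (\ref{id}) give
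$$\sqrt n\log(m+1)\le CDn(m/n)^{1/p}.$$
Take $m=\lfloor\min(e^p,n)\rfloor$. Then $m^{1/p}\le e$, and
$$D\ge C^{-1}n^{1/p-1/2}\min\{p,\log n\}.$$
Since $1/\e\le n\le6401/\e^2$, this proves Theorem \ref{T1}(i). $\Box$

\medskip
The upper bound requires three lemmas. Call a bounded class {\em countably convex} if it contains all sums $\sum_{k\ge1}a_kx_k$ of its members with $a_k\ge0$ and $\sum a_k=1$. Bounded closed convex classes have this property. So do images of closed balls of Banach spaces under bounded operators.

In Lemmas \ref{L1} and \ref{L2}, $\X$ is a countably convex class in the unit ball of $L_2(\R)$. Let $\E$ be the set of all functions
$$g=\sup_{k\ge1}a_k|X_k|,\qquad x_k\in\X,\quad a_k\ge0,\quad\sum_ka_k\le1 .$$
These functions are even, and $\int g^2d\mu\le2$. For $\d\ge0$, put $\Gamma(\d)=\sup_{g\in\E}G(g\vee\d)$.

\begin{lemma}\label{L1}
\begin{itemize}
\item[(i)] $\Gamma(\d)\le2e\sup_{x\in\X}G(|X|\vee\d)$ for all $\d\ge0$.
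\item[(ii)] $\lim_{\d\downarrow0}\Gamma(\d)\le2\Gamma(0)\le4e\sup_{x\in\X}\sigma(x)$.
\end{itemize}
\end{lemma}
{\it Proof of Lemma \ref{L1}.} Let $g\in\E$. Increasing $a_1$, we may assume that $\sum a_k=1$. Let $\xi_k$ be independent and uniform on $[0,1]$. The process $x=\sum a_k\xi_kx_k/\sum a_k\xi_k$ belongs to $\X$ almost surely, and $|X|\ge|\sum a_k\xi_kX_k|$. The last series converges absolutely for a.e.\ $\o$. For all complex $\alpha$ and $\beta$,
$$\int_0^1\log|\alpha+t\beta|\,dt\ge\log|\beta|+\int_0^1\log|t-\tfrac12|\,dt=\log\frac{|\beta|}{2e}.$$
Conditioning on all variables except $\xi_k$, we see that ${\bf E}\log|X(\o)|\ge\log(a_k|X_k(\o)|/(2e))$ for each $k$. Consequently,
$${\bf E}\log(|X(\o)|\vee\d)\ge\log\frac{g(\o)\vee\d}{2e}\quad\hbox{for a.e. }\o .$$
Integration in $\mu$ proves (i). Fubini's theorem applies because the positive part of the integrand is integrable.

The second inequality in (ii) follows from (i). For the first, we may assume that $\gamma=\lim_{\d\downarrow0}\Gamma(\d)>0$. Put $d_k=\inf_{g\in\E}\mu(g\le e^{-k})$. The pointwise bound
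$$\log(g\vee e^{-N})\le g-\sum_{k=1}^N\Ind_{\{g\le e^{-k}\}}$$
implies that $\log\gamma\le\sqrt2-\sum_{k=1}^Nd_k$ for all $N$. Thus $\sum d_k<\infty$. Choose $g_k\in\E$ with $\mu(g_k\le e^{-k})\le d_k+2^{-k}$, and let $g_*=\sup_{k\ge1}2^{-k}g_k\in\E$. Then $\sum_k\mu(g_*\le(2e)^{-k})<\infty$, so $\log g_*\in L_1(\mu)$. For any $g\in\E$,
$$(g\vee g_*)/2\in\E,\qquad g\vee\d\le(g\vee g_*)\max(1,\d/g_*).$$
Hence $\Gamma(\d)\le2\Gamma(0)\,G(\max(1,\d/g_*))$. The last factor tends to 1 as $\d\downarrow0$, by dominated convergence. $\Box$

\medskip
The next lemma is a version of the weak type factorization of Nikishin \cite{Ni} and Pisier \cite{Pi} in which the geometric mean of the weight is controlled. The idea of adding one term to a nearly extremal family comes from \cite{Pi}.
\begin{lemma}\label{L2}
For every $\d>0$, there is an even function $v\ge\d$ such that $G(v)\le4\Gamma(\d)$ and
$$\mu(|X|>tv)\le e/t\qquad\hbox{for all }x\in\X,\ t>0 .$$
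\end{lemma}
{\it Proof of Lemma \ref{L2}.} For a finite family of pairs $(a_k,x_k)\in[0,\infty)\times\X$, put
$$A=\sum_ka_k,\qquad u=\log\bigl(\d\vee\max_ka_k|X_k|\bigr),\qquad J=\int u\,d\mu-A .$$
There is $g\in\E$ with $e^u\le(1\vee A)(g\vee\d)$. Hence $\int u\,d\mu\le\log\Gamma(\d)+\log^+A$, and the supremum $M$ of $J$ over all families is finite. By monotone convergence, $M\ge\log\Gamma(\d)-1$.

Choose families with $J_n\ge M-1/n$. Then $A_n-\log^+A_n\le2$, so $A_n\le4$. Therefore $\int u_nd\mu\le\log(4\Gamma(\d))$, and the functions $e^{u_n}$ are bounded in $L_2(\mu)$. Since $u_n\ge\log\d$, the functions $u_n$ are also bounded in $L_2(\mu)$. Let $u$ be the weak limit of a subsequence, and let $v=e^u$. Then $v$ is even, $v\ge\d$, and $G(v)\le4\Gamma(\d)$.

Adding a pair $(a,x)$ to the $n$th family increases $J$ by at most $1/n$. Thus
$$\int\bigl(\log(a|X|)-u_n\bigr)_+d\mu\le a+1/n .$$
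The left-hand side is a convex continuous functional of $u_n\in L_2(\mu)$, so it is weakly lower semicontinuous. We obtain $\int\log^+(a|X|/v)\,d\mu\le a$. It remains to take $a=e/t$. $\Box$

\medskip
The third lemma is the dual form of Paley's inequality; compare \cite{Ho}. We recall the proof to track the dependence on $p$.
\begin{lemma}\label{L3}
Let $2\le p<\infty$, and let $\Phi\ge0$ satisfy $\mes\{\Phi>t\}\le A/t$ for all $t>0$. If $F,R\in L_2(\R)$ and $|R|\le\Phi^{1-2/p}|F|^{2/p}$, then
$$\|\F^{-1}R\|_p\le CpA^{1-2/p}\|F\|_2^{2/p}.$$
\end{lemma}
{\it Proof of Lemma \ref{L3}.} We may assume that $p>2$ and, by homogeneity, that $A=1$. On $\{\Phi>0\}$, consider the measure $\nu=\Phi^2d\o$ and the operator $Tq=(\F q)/\Phi$. It maps $L_2(\R)$ to $L_2(\nu)$ with norm at most $\sqrt{2\pi}$. Further,
$$\nu(\Phi<s)\le\int_0^s2t\,\mes\{\Phi>t\}\,dt\le2s,$$
so $\nu(|Tq|>t)\le2\|q\|_1/t$. The Marcinkiewicz theorem (\cite{Gr}, Theorem 1.3.2) bounds the norm of $T:L_{p'}(\R)\to L_{p'}(\nu)$ by $C(p+p/(p-2))^{1/p'}$. This is at most $Cp$ for $p\ge4$, and the Riesz--Thorin theorem extends the latter bound to $2<p<4$. For $q\in L_1(\R)\cap L_2(\R)$, H\"older's inequality now gives
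$$\int|R|\,|\F q|\,d\o\le\int_{\{\Phi>0\}}\Phi^{2/p'}|Tq|\,|F|^{2/p}d\o\le Cp\|q\|_{p'}\|F\|_2^{2/p}.$$
The lemma follows by duality. $\Box$

\medskip
{\it Proof of Theorem \ref{T1}(ii).} By Lemma \ref{L1}(ii), there is $\d>0$ such that
\begin{equation}\label{Gam}
\Gamma(\d)\le C\e .
\end{equation}
Take $v$ from Lemma \ref{L2}, and put $V=v\jo^3$ and $W=G(V)/V$. Then
$$G(V)=8G(v)\le C\e,\qquad G(W)=1,\qquad W\le C\e/\d .$$
Splitting $\R$ into the sets $\{2^j\le\jo<2^{j+1}\}$, $j\ge0$, we obtain, for $x\in\X$,
$$\mes\{|X|>tV\}\le\sum_{j\ge0}\pi4^{j+1}\mu(|X|>8^jtv)\le\frac{8\pi e}t .$$
Thus $\Phi=W|X|$ satisfies the hypothesis of Lemma \ref{L3} with $A=C\e$.

Let $r=\min\{p,\log(1/\e)\}\in[2,\infty)$, and take the predictor with $|S|=W^{1-2/r}$. It does not depend on $x$, and $|K_0SX|\le\sqrt2\,\Phi^{1-2/r}|X|^{2/r}$. By Lemma \ref{L3}, its $L_r$-error on $\X$ is at most $Cr\e^{1-2/r}$. If $r=p$, this is the required bound. If $r<p$, then $\e^{1-2/r}=e^2\e\le e^2\e^{1-2/p}$, and we pass from $L_r$ to $L_p$ by (\ref{smooth}). $\Box$

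\medskip
{\it Proof of Proposition \ref{P2}.} The predictor just constructed has gain at most $C(1+\e/\d)^{1-2/p}$. It therefore suffices to verify (\ref{Gam}) for $\d=\e/\varkappa$. The individual predictor for $x\in\X$ satisfies $|S|\le2\varkappa\jo$. By (\ref{S}),
$$G(|X|\vee\d)^{1/2}\le\int|S|^{1/2}(|X|\vee\d)^{1/2}d\mu\le\e^{1/2}+(2\e)^{1/2}\int\jo^{1/2}d\mu\le C\e^{1/2}.$$
Now apply Lemma \ref{L1}(i). $\Box$

\begin{lemma}\label{L4}
Let $\X$ be a bounded countably convex class of individually predictable processes. Let $1\le\rho<s$, and suppose that $\sup_{x\in\X}\|X\|_{L_s(\mu)}<\infty$ (this is automatic for $s=2$). Then there is a weight $h$ as in Proposition \ref{P1}(iii) such that $\sup_{x\in\X}\|hX\|_{L_\rho(\mu)}<\infty$.
\end{lemma}
{\it Proof of Lemma \ref{L4}.} We may rescale $\X$ into the unit ball. Lemmas \ref{L1} and \ref{L2} give positive even functions $v_n$ with $G(v_n)\le e^{-n^2}$ and $\int(|X|/v_n)^{1/2}d\mu\le2\sqrt e$ for all $x\in\X$. Define $\theta\in(0,1)$ by $1/\rho=2\theta+(1-\theta)/s$. By H\"older's inequality,
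$$\|v_n^{-\theta}X\|_{L_\rho(\mu)}\le(4e)^\theta\|X\|_{L_s(\mu)}^{1-\theta}.$$
Hence $h=1+\sum_{n\ge1}2^{-n}v_n^{-\theta}$ satisfies the required bound. Also, $\int\log h\,d\mu\ge\theta n^2-n\log2$ for every $n$, so this integral diverges. $\Box$

\medskip
{\it Proof of Theorem \ref{T2}.} Fix $\kappa\in\K$. For large $j$, apply Lemma \ref{L4} with $\rho=p'$ to the class $\{x\in\X:\|x\|_2\le j\}$. Proposition \ref{P1}(iii) provides a predictor $\w\kappa_j$ with $L_p$-error at most $1/j$ on this class. These predictors form the required sequence. $\Box$

\medskip
{\it Proof of Theorem \ref{T3}.} For (i), take $h(\o)=e^{\varphi(|\o|)/4}$ if $0<|\o|\le1$, and $h(\o)=1$ otherwise. For $x\in\X_\varphi$, the integral of $|X|^2$ over $\{0<|\o|\le1:\varphi(|\o|)\ge n\}$ is at most $e^{-n}$. Hence
$$\int_{|\o|\le1}|hX|^2d\o\le\sum_{n\ge0}e^{(n+1)/2-n}<\infty,$$
and Proposition \ref{P1}(iii) applies.

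Let us prove (ii). Put $\o_k=1/\log(k+2)$ for $k\ge1$ and $\o_k=1-k$ for $k\le0$. The sets $D_k=\{\o_{k+1}\le|\o|<\o_k\}$, $k\in\ZZ$, partition $\R\setminus\{0\}$. Let $l_k=\mes D_k$ and $m_k=\mu(D_k)$. As $k\to+\infty$, both numbers are of order $1/(k\log^2k)$. Therefore
\begin{equation}\label{ent}
\sum_km_k\log(1/m_k)=\infty .
\end{equation}
Let $\beta_k=\o_{k+1}e^{-\varphi(\o_{k+1})}$ for $k\ge0$ and $\beta_k=1/|k|$ for $k<0$. Define
$$X_k=(\beta_k/l_k)^{1/2}\Ind_{D_k},\qquad\X=\Bigl\{\sum_ka_kx_k:\ a_k\in\R,\ \sum_k|a_k|\le1\Bigr\}.$$
This class is convex and symmetric. It is compact because $\|x_k\|_2\to0$ as $|k|\to\infty$. If $D_k$ meets $(-\d,\d)$ with $\d\le1$, then $k\ge0$ and $\beta_k\le e^{-\varphi(\d)}$. Hence $\X\subset\X_\varphi$.

To prove (a), take $x^{(n)}=\sum_ka_k^{(n)}x_k\in\X$, $n\ge1$. Put $b_k=\sum_n2^{-n}|a_k^{(n)}|$, and let $h=b_k^{-1/2}\in[1,\infty]$ on $D_k$. Then $\|hX^{(n)}\|_2^2\le2^n$. Moreover, $\sum b_k\le1$ and
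$$m_k\log(1/b_k)\ge m_k\log(1/m_k)-b_k .$$
By (\ref{ent}), $\int\log h\,d\mu=\infty$, and Proposition \ref{P1}(iii) gives (a).

To prove (b), put $\gamma_k=\|\kappa_0*x_k\|_2^2=\beta_km_k/l_k<1$. We claim that
\begin{equation}\label{gam}
\sum_km_k\log(1/\gamma_k)<\infty .
\end{equation}
As $k\to-\infty$, the terms are $O(k^{-2}\log|k|)$. For $k\ge0$, we have $m_k/l_k\ge1/(2\pi)$ and $m_k\le Cl_{k+1}$. In addition, $\log(1/\beta_k)\le\varphi(|\o|)+\log(1/|\o|)$ on $D_{k+1}$. The last function is integrable on $[-1,1]$, and (\ref{gam}) follows.

Given a sequence of predictors, write $T_jx=\kappa_0*x-\w\kappa_j*x$. By (\ref{S}),
$$t_{jk}:=\frac{\|T_jx_k\|_2^2}{\gamma_k}=\frac1{m_k}\int_{D_k}|S_j|^2d\mu .$$
If $\sup_{j,k}\|T_jx_k\|_2=\infty$, the uniform boundedness principle on $\ell_1$ gives $x\in\X$ with $\limsup_j\|T_jx\|_2=\infty$, and (b) holds. Otherwise, $t_{jk}\le M/\gamma_k$ for some $M$. By (\ref{S}) and Jensen's inequality on each $D_k$,
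$$0\le\int\log|S_j|^2d\mu\le\sum_km_k\log t_{jk}.$$
By (\ref{gam}), the terms have a summable majorant independent of $j$. Fatou's lemma gives
$$\sum_km_k\limsup_{j\to\infty}\log t_{jk}\ge0 .$$
Hence $\limsup_jt_{jk}\ge1$ for some $k$, and (b) holds with $x=x_k$. $\Box$

\medskip
{\it Proof of Theorem \ref{T4}.} We use Maurey's factorization theorem (\cite{Ma}; see \cite{AK}, Theorem 7.1.2) in the following form. Let $\nu$ be a probability measure. Suppose that an operator $U:B\to L_1(\nu)$ satisfies, for some $N$ and all finite families $\{b_k\}\subset B$,
\begin{equation}\label{M}
\Bigl\|\Bigl(\sum_k|Ub_k|^2\Bigr)^{1/2}\Bigr\|_{L_1(\nu)}\le N\Bigl(\sum_k\|b_k\|^2\Bigr)^{1/2}.
\end{equation}
Then there is $\lambda\in L_1(\nu)$, $\lambda\ge1$, such that $b\mapsto\lambda^{-1/2}Ub$ is bounded from $B$ to $L_2(\nu)$. In particular, $U$ factors through a Hilbert space. Conversely, every operator into $L_1(\nu)$ that factors through a Hilbert space satisfies (\ref{M}), by Khintchine's inequality.

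Assume (ii), and let $T$ be as in (i). Apply Lemma \ref{L4}, with $\rho=1$ and $s=2$, to the image of the unit ball. We obtain a weight $h$ such that $b\mapsto h\F Tb$ is bounded into $L_1(\mu)$. This space is isometric to $L_1(0,1)$, so (ii) and Maurey's theorem apply to the real and imaginary parts of this operator. Adding the resulting functions $\lambda$ and their reflections, we get an even $\lambda\ge1$ in $L_1(\mu)$ with
$$\sup_{\|b\|\le1}\|\lambda^{-1/2}h\,\F Tb\|_{L_2(\mu)}<\infty .$$
Since $\log\lambda\in L_1(\mu)$, the weight $1\vee(\lambda^{-1/2}h)$ has a divergent logarithmic integral. Proposition \ref{P1}(iii) gives (i), with uniform convergence over the unit ball.

Now assume that (ii) fails. Then some $U:B\to L_1(0,1)$ with $\|U\|\le1$ violates (\ref{M}) for every $N$. Fix $n\ge1$. Integration over the cells of a sufficiently fine dyadic partition gives an operator $U':B\to\ell_1^d$ of norm at most 1 whose best constant $N$ in (\ref{M}), with the $\ell_1^d$-norm on the left, is at least $\exp(2^n)$. Discard its identically zero coordinates. Let $P\subset[0,1]^d$ be the closed convex hull of the vectors $((U'b)_l^2)_{l=1}^d$, $\|b\|\le1$. Then
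$$N=\max_{g\in P}\sum_l\sqrt{g_l}.$$
Let $g$ be a maximizer. All $g_l$ are positive, since the square root has infinite slope at zero. Differentiating in the directions from $g$ to the generating points of $P$, we obtain
$$\sum_l(U'b)_l^2/\sqrt{g_l}\le N\|b\|^2,\qquad b\in B .$$

Partition $\R$ into symmetric sets $J_n$ with $\mu(J_n)=2^{-n}$, $n\ge1$. For each $n$, use the corresponding $U'$, $N$ and $g$ to split $J_n$ into symmetric sets $J_{nl}$ of measure $2^{-n}\sqrt{g_l}/N$. Define $F_b=(U'b)_l/\sqrt{g_l}$ on $J_{nl}$. Then
\begin{equation}\label{Fb}
\int_{J_n}F_b^2\,d\mu\le2^{-n}\|b\|^2,\qquad\int_{J_n}|F_b|\,d\mu\le2^{-n}\exp(-2^n)\|b\| .
\end{equation}
Since $g\in P$, every bounded function $w\ge0$ satisfies
\begin{equation}\label{w}
\int_{J_n}w\,d\mu\le\sup_{\|b\|\le1}\int_{J_n}wF_b^2\,d\mu .
\end{equation}
Put $Tb=\F^{-1}(F_b/\jo)$. This is a real process, and $T$ is bounded by the first inequality in (\ref{Fb}). The second inequality and Jensen's inequality give
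$$\int\log|F_b|\,d\mu\le\sum_n2^{-n}(\log\|b\|-2^n)=-\infty .$$
So all processes $Tb$ are individually predictable.

Suppose that one sequence of predictors for $\kappa_0$ has $L_2$-errors tending to zero on $T(B)$. Put $w_j=|S_j|^2/\jo^2$. By (\ref{S}), $\int w_jF_b^2d\mu\to0$ for every $b$. The uniform boundedness principle and (\ref{w}) give $M$ such that $\int_{J_n}w_jd\mu\le M$ for all $j$ and $n$. Hence
$$\sup_j\int\log^+w_j\,d\mu\le\sum_n2^{-n}\log(1+2^nM)<\infty .$$
On the other hand, some $F_b$ is a nonzero constant on $J_{11}$, so $\int_{J_{11}}w_jd\mu\to0$. By Jensen's inequality on $J_{11}$, it follows that $G(w_j)\to0$. This contradicts the bound $G(w_j)\ge1/4$ implied by (\ref{S}). Thus (i) fails. $\Box$

\section{Discussion and future research}\label{secCon}
The results above describe what remains of the universal predictability of \cite{D17} when a common majorant for the spectra is replaced by convexity of the class.
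\begin{enumerate}
\item The obstruction in Theorem \ref{T3}(ii) differs from the two-process example in \cite{D17}, since no countable subclass reveals it. The class also has no common spectrum gap: members with all $a_k\ne0$ have $X(\o)\ne0$ for every $\o\ne0$.
\item Time invariance is essential for this obstruction. By Theorem \ref{T2}, the same class has predictors with $L_\infty$-errors at most $1/j$. If their outputs are set to zero for $|t|>j$, the resulting causal time-varying predictors converge in $L_2$ for every member.
\item Theorem \ref{T1} is proved for the one-pole kernel $\kappa_0$, and up to absolute constants. We do not know the exact order for kernels with multiple poles.
\item The range $1\le p<2$ is not covered by our method. It would be interesting to find the counterpart of Theorem \ref{T4} for these exponents.
\end{enumerate}

\end{document}
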